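\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\KL}{D_{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sg}{\widetilde{\nabla U}}

\title{Simplifying the Analysis of Low-Precision Stochastic Gradient\\ Hamiltonian Monte Carlo via a Self-Bounding Entropy Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-precision arithmetic makes gradient-based sampling cheaper, at the price of a rounding error in every step. Wang, Chen, Song and Zhang bounded the 2-Wasserstein error of low-precision Stochastic Gradient Hamiltonian Monte Carlo (SGHMC) on non-log-concave targets after $\tO(\epsilon^{-2}{\mu^*}^{-2}\log^2(\epsilon^{-1}))$ iterations. We give a short proof of their theorem. The longest part of the original argument, a Lyapunov analysis of the discrete chain, turns out to be unnecessary. The Girsanov entropy bound controls the moments of the sampler, those moments control the entropy bound, and one linear inequality closes the loop. Only Girsanov's theorem and two textbook properties of relative entropy are quoted. The proof needs neither the friction condition nor the six auxiliary step-size conditions of the original. A linear change of variables extends it to low-precision and variance-corrected gradient accumulators.
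\end{abstract}

\section{Introduction}

Storing weights and gradients in a few bits saves memory and time, and Langevin samplers are natural candidates for it because they inject noise by design. \citet{zhang2022} analyzed low-precision Stochastic Gradient Langevin Dynamics for strongly log-concave targets. \citet{wang2024} treated the momentum-based sampler SGHMC \citep{chen2014,cheng2018} and allowed non-log-concave targets. Their main result, Theorem~1 of their paper, concerns full-precision gradient accumulators. Their Theorems~2 and~3 are its counterparts for samplers whose state is also rounded.

Their proof follows the route of \citet{raginsky2017}, adapted to SGHMC by \citet{gao2022} and \citet{zou2019}. Girsanov's theorem bounds the relative entropy between the sampler and the diffusion in terms of moments of the iterates. A discrete Lyapunov recursion bounds these moments. Finally, an exponential moment of the diffusion and the inequality of \citet{bolley2005} turn entropy into Wasserstein distance. The Lyapunov recursion takes several pages and is the origin of all the side conditions in the theorem.

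We keep the comparison with the diffusion and remove the recursion. The exponential moment needed in the last step already bounds the second moment of the sampler by a multiple of $1+H$, where $H$ is the Girsanov bound. This yields
\[
H\le(\text{gradient error})+\tfrac12\epsilon^4(1+H),
\]
and it remains only to solve for $H$. Table~\ref{tab:compare} compares the two arguments.

\begin{table}[t]
\caption{Ingredients of the two proofs of Theorem~\ref{thm:full}. Both use Girsanov's theorem and express the result through the contraction rate $\mu^*$ of Definition~\ref{def:rate}.}
\label{tab:compare}
\centering\small
\begin{tabular}{lll}
\toprule
 & \citet{wang2024} & This paper\\
\midrule
Moments of the iterates & Discrete Lyapunov recursion & First line of the proof of Lemma~\ref{lem:entropy}\\
Motion within one step & Expansion of the update & Integral of the velocity\\
Exponential moment of the diffusion & Cited & Proved (Lemma~\ref{lem:tail})\\
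From entropy to $\W$ & Cited & Proved (Lemma~\ref{lem:entropy})\\
Side conditions & $\gamma^2\le4Mu$, six bounds on $\eta$ & None\\
\bottomrule
\end{tabular}
\end{table}

The paper makes three contributions:
\begin{itemize}
\item We prove the main theorem of \citet{wang2024} without a stability analysis of the discrete chain. The whole proof is Appendix~\ref{app:full} together with two short lemmas, proved in Appendices~\ref{app:tail} and~\ref{app:entropy}.
\item The proof covers every friction $\gamma>0$ and permits a larger step size, which lowers the iteration count to $\tO(\epsilon^{-2}{\mu^*}^{-3/2}\log^{3/2}(\epsilon^{-1}))$.
\item We reduce both theorems on low-precision accumulators to the same estimate. Plain stochastic rounding then obtains the bound previously stated only with variance correction.
\end{itemize}

Controlling a discretization error by an entropy is not a new idea. It appears in \citet{vempala2019} and \citet{chewi2021}, and \citet{zhang2023} give a Girsanov analysis of the underdamped algorithm in R\'enyi divergence. Closest to our argument is \citet{lehec2024}, who controls the velocity of the kinetic Langevin algorithm through Talagrand's inequality and Gr\"onwall's lemma. That result is in total variation, for exact gradients and a $\chi^2$ warm start. Here the start is a point mass, the gradients are biased and have only two moments, and the metric is $\W$. Our observation is that the tail bound on the diffusion can close the loop as well as convert to $\W$, so that no warm start or further estimate is needed. Bounds uniform in time are available from contraction arguments \citep{chau2019,akyildiz2020}, but these use moment estimates for the chain and more regularity of the gradient estimator.

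\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $\|Y\|_2=(\E|Y|^2)^{1/2}$ for a random vector $Y$.

\subsection{Low-Precision Quantization}

We use the model of \citet{wang2024}: fixed-point numbers with spacing $\Delta$ and no clipping. The weight and gradient quantizers $Q_W$ and $Q_G$ move each coordinate at random to one of its two neighbors on the grid, preserving the mean. Hence either quantizer $Q$ satisfies
\begin{equation}\label{eq:round}
\E Q(y)=y,\qquad \E|Q(y)-y|^2\le\Delta^2d/4\qquad(y\in\R^d).
\end{equation}
Every call to a quantizer or to the gradient estimator uses fresh randomness.

\subsection{Stochastic Gradient Hamiltonian Monte Carlo}

The target is $p^*(x,v)\propto\exp(-U(x)-|v|^2/(2u))$ on $\R^{2d}$, where $u>0$ is the inverse mass. Given a friction $\gamma>0$, a Brownian motion $B$ for a filtration $(\mathcal F_t)$ and a progressively measurable process $G$, let $Z_t=(X_t,V_t)$ solve
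\begin{equation}\label{eq:sde}
dX_t=V_t\,dt,\qquad dV_t=-\gamma V_t\,dt-uG_t\,dt+\sqrt{2\gamma u}\,dB_t,\qquad Z_0=0.
\end{equation}
The choice $G_t=\nabla U(X_t)$ gives the underdamped Langevin diffusion. We denote its law at time $t$ by $q_t$.

SGHMC holds $G_t$ equal to a gradient estimate $g_k$ on $[k\eta,(k+1)\eta)$. Integrating \eqref{eq:sde} shows that $z_k=(x_k,v_k)=Z_{k\eta}$ then obeys $z_{k+1}=F(z_k,g_k)+\xi_k$, where
\begin{equation}\label{eq:step}
F((x,v),g)=\Big(x+\tfrac{1-e^{-\gamma\eta}}{\gamma}v-\tfrac{u(\gamma\eta+e^{-\gamma\eta}-1)}{\gamma^2}g,\ \ e^{-\gamma\eta}v-\tfrac{u(1-e^{-\gamma\eta})}{\gamma}g\Big)
\end{equation}
and
\[
\xi_k=(\xi_k^x,\xi_k^v)=\sqrt{2\gamma u}\int_0^\eta\Big(\tfrac{1-e^{-\gamma(\eta-s)}}{\gamma},\ e^{-\gamma(\eta-s)}\Big)\,dB_{k\eta+s}.
\]
The coordinates of $\xi_k^x$ and $\xi_k^v$ have variances $\nu_x\le\frac23\gamma u\eta^3$ and $\nu_v=u(1-e^{-2\gamma\eta})$.

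\citet{wang2024} print a plus sign before $g$ in the position update, while their proof analyzes \eqref{eq:sde}, which gives the minus sign. We use \eqref{eq:step}, and check in Appendix~\ref{app:sign} that the theorems also hold with the printed sign.

\subsection{Relative Entropy}

We quote three standard facts; see equations (2)--(3) and Proposition~1 of \citet{lehec2013}.
\begin{itemize}
\item \emph{Entropy inequality.} If $f$ is nonnegative or $p$-integrable, then $\int f\,dp\le\KL(p\|q)+\log\int e^f\,dq$.
\item \emph{Data processing.} Pushing two measures forward by the same measurable map does not increase $\KL$.
\item \emph{Girsanov's bound.} If $w$ is progressively measurable and $\E\int_0^\tau|w_t|^2dt<\infty$, then the law of $B+\int_0^\cdot w_t\,dt$ on $[0,\tau]$ has entropy at most $\frac12\E\int_0^\tau|w_t|^2dt$ relative to Wiener measure. No Novikov condition is required.
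\end{itemize}

\section{Low-Precision Stochastic Gradient Hamiltonian Monte Carlo}

This section states the results, and the appendix proves them. The hypotheses are those of \citet{wang2024}.

\begin{assumption}[Smoothness]\label{as:smooth}
The gradient $\nabla U$ is $M$-Lipschitz.
\end{assumption}

\begin{assumption}[Dissipativity]\label{as:diss}
For some $m_2,b>0$ and all $x$, $\langle\nabla U(x),x\rangle\ge m_2|x|^2-b$.
\end{assumption}

\begin{assumption}[Bounded Variance]\label{as:var}
The estimator $\sg$ is unbiased, and $\E|\sg(x)-\nabla U(x)|^2\le\sigma^2$ for all $x$.
\end{assumption}

\begin{definition}\label{def:rate}
A contraction rate of the diffusion is a number $\mu^*>0$ such that, for some constant $C_*$,
\[
\W^2(q_t,p^*)\le C_*e^{-\mu^*t/d}\qquad\text{for all }t\ge0.
\]
\end{definition}

As in the original, $\mu^*$ is a parameter of the theorems, and any valid pair $(\mu^*,C_*)$ may be used. Such a pair exists under Assumptions~\ref{as:smooth} and~\ref{as:diss} \citep[Corollary~2.6]{eberle2019}, although $\mu^*$ may be exponentially small in $d$.

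The symbols $\lesssim$ and $\tO$ hide factors bounded by a polynomial in $d,M,b,u,\gamma,m_2^{-1},u^{-1},\gamma^{-1}$. Put
\[
R^2=\frac{16(1+2\gamma^{-2})(2uM+\gamma^2)(d+b)}{m_2},\qquad
c=\min\Big\{1,\frac1{MR}\sqrt{\frac{\gamma}{2u}}\Big\},\qquad
\Psi(h)=\max\{h^{1/2},h^{1/4}\}.
\]
Thus $R\lesssim1$ and $1/c\lesssim1$. The function $\Psi$ is increasing and subadditive, and $\Psi(\lambda h)\le\sqrt\lambda\,\Psi(h)$ for $\lambda\ge1$. Given $\epsilon\in(0,1)$, we always choose
\begin{equation}\label{eq:param}
T=\max\Big\{1,\frac d{\mu^*}\log\frac{C_*}{\epsilon^2}\Big\},\qquad 0<\eta\le\frac{c\,\epsilon^2}{\sqrt T},\qquad K=\lceil T/\eta\rceil.
\end{equation}
Then $T\le K\eta\le2T$ and $\W(q_{K\eta},p^*)\le\epsilon$. For small $\epsilon$ we have $T=\tO(\log(1/\epsilon)/\mu^*)$. Each sampler starts at $z_0=0$, and $p_K$ is the law of $z_K$.

\subsection{Full-Precision Gradient Accumulators}

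The sampler SGHMCLP-F stores its state exactly and rounds the input and output of the gradient estimator:
\begin{equation}\label{eq:full}
z_{k+1}=F(z_k,g_k)+\xi_k,\qquad g_k=Q_G\big(\sg(Q_W(x_k))\big).
\end{equation}

\begin{theorem}\label{thm:full}
Under Assumptions~\ref{as:smooth}--\ref{as:var} and the choice \eqref{eq:param}, the sampler \eqref{eq:full} satisfies
\[
\W(p_K,p^*)\lesssim\epsilon+\widetilde A\sqrt T,\qquad
\widetilde A=\max\Big\{\sqrt{\Delta^2d+\sigma^2},\sqrt[4]{\Delta^2d+\sigma^2}\Big\}.
\]
In particular, for small $\epsilon$ this holds with
\[
\eta=\frac{c\,\epsilon^2}{T}=\tO\Big(\frac{\mu^*\epsilon^2}{\log(1/\epsilon)}\Big),\qquad
K=\tO\Big(\frac{\log^2(1/\epsilon)}{\epsilon^2{\mu^*}^2}\Big).
\]
\end{theorem}

This is Theorem~1 of \citet{wang2024} without the condition $\gamma^2\le4Mu$. Their six further upper bounds on $\eta$ are not needed, though \eqref{eq:param} allows one to impose them. The largest step in \eqref{eq:param} gives the same error after only $K\lesssim T^{3/2}/\epsilon^2$ iterations.

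The original statement displays the second error term as $\widetilde A\sqrt{\log(1/\epsilon)}$. Its proof (their Appendix~E.1) ends with $\widetilde A\sqrt{K\eta}$, where $K\eta=\log(2\Gamma_0/\epsilon)/\mu^*$ and $\Gamma_0$ is the mixing prefactor. The factor ${\mu^*}^{-1/2}$ in our $\sqrt T$ is therefore present there as well, although it is not shown. We keep it visible and do not claim a bound free of it. The same applies to the powers of $\mu^*$ in the next two theorems.

\subsection{Low-Precision Gradient Accumulators}

The sampler SGHMCLP-L also rounds position and velocity after each step:
\begin{equation}\label{eq:low}
z_{k+1}=Q_W\big(F(z_k,g_k)+\xi_k\big),\qquad g_k=Q_G\big(\sg(x_k)\big).
\end{equation}

\begin{theorem}\label{thm:low}
Under Assumptions~\ref{as:smooth}--\ref{as:var} and the choice \eqref{eq:param}, the sampler \eqref{eq:low} satisfies
\begin{equation}\label{eq:lowbound}
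\W(p_K,p^*)\lesssim\epsilon+\Psi(T\sigma^2)+\Psi(K\Delta^2).
\end{equation}
In particular, if $\Delta\le1$ and $\eta=c\epsilon^2/T$, then $K\lesssim T^2/\epsilon^2$ and
\begin{equation}\label{eq:lowbound2}
\W(p_K,p^*)\lesssim\epsilon+\sqrt{\max\{\sigma^2,\sigma\}\,T}+\frac T\epsilon\sqrt\Delta.
\end{equation}
\end{theorem}

The condition $\Delta\le1$ holds whenever the grid contains the integers. The quantization term in \eqref{eq:lowbound2} has order $\epsilon^{-1}\log(1/\epsilon)\sqrt\Delta$, compared with $\epsilon^{-2}\log^{3/2}(1/\epsilon)\sqrt\Delta$ in Theorem~2 of \citet{wang2024}.

\subsection{Variance Correction}

The quantizer $Q^{vc}(y,\nu,\Delta)$ of \citet{zhang2022} aims to return a grid point with mean $y$ and variance $\nu$ in each coordinate. If $\nu>\Delta^2/4$, it adds Gaussian noise of variance $\nu-\Delta^2/4$ and then moves to the grid by a centered step of variance $\Delta^2/4$. Otherwise it rounds $y$ stochastically and, if the rounding variance is below $\nu$, adds a centered grid variable to make up the difference. In both cases
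\begin{equation}\label{eq:qvc}
Q^{vc}(y,\nu,\Delta)=y+\sqrt{(\nu-\Delta^2/4)_+}\;\zeta+\beta,\qquad
\zeta\sim\mathcal N(0,I_d),\quad\E[\beta\mid\zeta]=0,\quad\E|\beta|^2\le\Delta^2d/4.
\end{equation}
With $F=(F^x,F^v)$ and $g_k$ as in \eqref{eq:low}, the sampler VC SGHMCLP-L is
\begin{equation}\label{eq:vc}
x_{k+1}=Q^{vc}\big(F^x(z_k,g_k),\nu_x,\Delta\big),\qquad v_{k+1}=Q^{vc}\big(F^v(z_k,g_k),\nu_v,\Delta\big).
\end{equation}

\begin{theorem}\label{thm:vc}
Both conclusions of Theorem~\ref{thm:low} hold, under the same hypotheses, for the sampler \eqref{eq:vc}.
\end{theorem}

This recovers Theorem~3 of \citet{wang2024} without its extra hypothesis that the stochastic gradients have uniformly bounded second moments.

\section{Conclusion}

The non-log-concave guarantees for low-precision SGHMC follow from one tail bound on the continuous dynamics, used twice. It first makes the Girsanov estimate self-bounding, and then converts that estimate to Wasserstein distance. In the main theorem the algorithm enters only through the mean-square error of its gradient, so the proof applies to any quantizer for which this error is bounded.

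\begin{thebibliography}{99}\small

\bibitem[Akyildiz and Sabanis(2020)]{akyildiz2020}
\"O.~D. Akyildiz and S.~Sabanis. Nonasymptotic analysis of stochastic gradient Hamiltonian Monte Carlo under local conditions for nonconvex optimization. arXiv:2002.05465, 2020.

\bibitem[Altschuler et~al.(2025)]{altschuler2025}
J.~M. Altschuler, S.~Chewi, and M.~S. Zhang. Shifted composition IV. arXiv preprint, 2025.

\bibitem[Bobkov and G\"otze(1999)]{bobkov1999}
S.~G. Bobkov and F.~G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.}, 163:1--28, 1999.

\bibitem[Bolley and Villani(2005)]{bolley2005}
F.~Bolley and C.~Villani. Weighted Csisz\'ar--Kullback--Pinsker inequalities and applications to transportation inequalities. \emph{Ann. Fac. Sci. Toulouse Math.}, 14(3):331--352, 2005.

\bibitem[Chau and R\'asonyi(2019)]{chau2019}
H.~N. Chau and M.~R\'asonyi. Stochastic gradient Hamiltonian Monte Carlo for non-convex learning. arXiv:1903.10328, 2019.

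\bibitem[Chen et~al.(2014)]{chen2014}
T.~Chen, E.~Fox, and C.~Guestrin. Stochastic gradient Hamiltonian Monte Carlo. In \emph{ICML}, 2014.

\bibitem[Cheng et~al.(2018)]{cheng2018}
X.~Cheng, N.~S. Chatterji, P.~L. Bartlett, and M.~I. Jordan. Underdamped Langevin MCMC: A non-asymptotic analysis. In \emph{COLT}, 2018.

\bibitem[Chewi et~al.(2021)]{chewi2021}
S.~Chewi, M.~A. Erdogdu, M.~B. Li, R.~Shen, and M.~Zhang. Analysis of Langevin Monte Carlo from Poincar\'e to log-Sobolev. arXiv:2112.12662, 2021.

\bibitem[Eberle et~al.(2019)]{eberle2019}
A.~Eberle, A.~Guillin, and R.~Zimmer. Couplings and quantitative contraction rates for Langevin dynamics. \emph{Ann. Probab.}, 47(4), 2019. arXiv:1703.01617.

\bibitem[Gao et~al.(2022)]{gao2022}
X.~Gao, M.~G\"urb\"uzbalaban, and L.~Zhu. Global convergence of stochastic gradient Hamiltonian Monte Carlo for nonconvex stochastic optimization: Nonasymptotic performance bounds and momentum-based acceleration. \emph{Oper. Res.}, 70(5), 2022. arXiv:1809.04618.

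\bibitem[Gozlan(2006)]{gozlan2006}
N.~Gozlan. Integral criteria for transportation-cost inequalities. \emph{Electron. Commun. Probab.}, 11:64--77, 2006.

\bibitem[Lehec(2013)]{lehec2013}
J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 49(3), 2013. arXiv:1006.3028.

\bibitem[Lehec(2024)]{lehec2024}
J.~Lehec. Convergence in total variation for the kinetic Langevin algorithm. arXiv:2407.09301, 2024.

\bibitem[Mattingly et~al.(2002)]{mattingly2002}
J.~C. Mattingly, A.~M. Stuart, and D.~J. Higham. Ergodicity for SDEs and approximations: Locally Lipschitz vector fields and degenerate noise. \emph{Stochastic Process. Appl.}, 101(2):185--232, 2002.

\bibitem[Raginsky et~al.(2017)]{raginsky2017}
M.~Raginsky, A.~Rakhlin, and M.~Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: A nonasymptotic analysis. In \emph{COLT}, 2017.

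\bibitem[Vempala and Wibisono(2019)]{vempala2019}
S.~Vempala and A.~Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. In \emph{NeurIPS}, 2019.

\bibitem[Wang et~al.(2024)]{wang2024}
Z.~Wang, Y.~Chen, Q.~Song, and R.~Zhang. Enhancing low-precision sampling via stochastic gradient Hamiltonian Monte Carlo. \emph{Transactions on Machine Learning Research}, 2024. arXiv:2310.16320.

\bibitem[M.~Zhang et~al.(2023)]{zhang2023}
M.~Zhang, S.~Chewi, M.~B. Li, K.~Balasubramanian, and M.~A. Erdogdu. Improved discretization analysis for underdamped Langevin Monte Carlo. arXiv:2302.08049, 2023.

\bibitem[R.~Zhang et~al.(2022)]{zhang2022}
R.~Zhang, A.~G. Wilson, and C.~De~Sa. Low-precision stochastic gradient Langevin dynamics. In \emph{ICML}, 2022.

\bibitem[Zou et~al.(2019)]{zou2019}
D.~Zou, P.~Xu, and Q.~Gu. Stochastic gradient Hamiltonian Monte Carlo methods with recursive variance reduction. In \emph{NeurIPS}, 2019.

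\end{thebibliography}

\appendix

\section{Proof of Main Theorems}

Assumptions~\ref{as:smooth}--\ref{as:var} and the choice \eqref{eq:param} are in force throughout.

\subsection{Proof of Theorem~\ref{thm:full}}\label{app:full}

We use two lemmas, neither of which involves the algorithm. They are proved in Appendices~\ref{app:tail} and~\ref{app:entropy}.

\begin{lemma}\label{lem:tail}
For every $t\ge0$, $\int e^{|z|^2/R^2}dq_t\le2$.
\end{lemma}

\begin{lemma}\label{lem:entropy}
Let $p,q$ be probability measures with $\int e^{|z|^2/R^2}dq\le2$ and $\KL(p\|q)\le h<\infty$. Then
\[
\textup{(a)}\quad\int|z|^2dp\le R^2(1+h),\qquad\qquad\textup{(b)}\quad\W(p,q)\le2R\,\Psi(h).
\]
\end{lemma}

The self-bounding argument is the following.

\begin{proposition}\label{prop:main}
Let $Z$ solve \eqref{eq:sde}. Suppose that $\|G_t-\nabla U(X_{k\eta})\|_2\le\delta$ for all $k<K$ and $t\in[k\eta,(k+1)\eta)$, and put $h=\epsilon^4+2uT\delta^2/\gamma$. Then
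\[
\sup_{t\le K\eta}\E|Z_t|^2\le R^2(1+h),\qquad\W(\Law(Z_{K\eta}),p^*)\le\epsilon+2R\,\Psi(h).
\]
\end{proposition}

\begin{proof}
Define
\[
w_t=\sqrt{\frac u{2\gamma}}\,\big(\nabla U(X_t)-G_t\big),\qquad H=\frac12\int_0^{K\eta}\E|w_t|^2dt.
\]
If $Z_{k\eta}\in L^2$, then $G$ is bounded in $L^2$ during step $k$, and so is the solution $Z$ of the linear equation \eqref{eq:sde}. By induction, $H<\infty$.

Since $\nabla U$ is Lipschitz and the noise is additive, the Langevin diffusion is a continuous function of its driving path $B$. The same function sends $B+\int_0^\cdot w_t\,dt$ to $Z$. Girsanov's bound and data processing, followed by Lemmas~\ref{lem:tail} and~\ref{lem:entropy}(a), give
\begin{equation}\label{eq:loop}
\KL(\Law(Z_t)\,\|\,q_t)\le H,\qquad\E|Z_t|^2\le R^2(1+H)\qquad(t\le K\eta).
\end{equation}
During step $k$ we have $X_t-X_{k\eta}=\int_{k\eta}^tV_s\,ds$. Hence $\E|X_t-X_{k\eta}|^2\le\eta^2R^2(1+H)$, and
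\[
\E|G_t-\nabla U(X_t)|^2\le2\delta^2+2M^2\eta^2R^2(1+H).
\]
Integrating over $[0,K\eta]$ and using $K\eta\le2T$ and $\eta^2T\le c^2\epsilon^4$, we obtain
\[
H\le\frac{uT}\gamma\Big(\delta^2+M^2\eta^2R^2(1+H)\Big)\le\frac{uT\delta^2}\gamma+\frac{\epsilon^4}2(1+H).
\]
As $H$ is finite and $\epsilon<1$, it follows that $H\le h$. Both claims now follow from \eqref{eq:loop}, Lemma~\ref{lem:entropy}(b) and $\W(q_{K\eta},p^*)\le\epsilon$.
\end{proof}

For the sampler \eqref{eq:full}, take $G_t=g_k$ during step $k$, so that $Z_{k\eta}=z_k$. The errors from rounding the gradient, estimating it and rounding its argument add up to
\[
\|g_k-\nabla U(x_k)\|_2\le\tfrac12\Delta\sqrt d+\sigma+\tfrac12M\Delta\sqrt d=:\delta,
\]
by \eqref{eq:round} and Assumptions~\ref{as:var} and~\ref{as:smooth}. Since $\delta^2\lesssim\Delta^2d+\sigma^2$ and $T\ge1$, Proposition~\ref{prop:main} gives
\[
\W(p_K,p^*)\lesssim\epsilon+\Psi\big(T(\Delta^2d+\sigma^2)\big)\le\epsilon+\widetilde A\sqrt T.
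\]
The step $\eta=c\epsilon^2/T$ satisfies \eqref{eq:param} and gives $K\le2T^2/(c\epsilon^2)$. This proves Theorem~\ref{thm:full}.\qed

\subsection{Proof of Theorem~\ref{thm:low}}\label{app:low}

A law supported on the grid is singular with respect to $q_t$, so the rounding errors must be removed before entropy is used. \citet{wang2024} also pass to an intermediate process, and auxiliary processes steered through the velocity appear in \citet{altschuler2025}. Our choice is to store the errors in a critically damped oscillator.

\begin{lemma}\label{lem:shift}
Let $z_0=0$ and $z_{k+1}=F(z_k,g_k)+\xi_k+\alpha_k$. Assume that $g_k$ is $\mathcal F_{k\eta}$-measurable with $\|g_k-\nabla U(x_k)\|_2\le\delta$, and that $\alpha_k\in L^2$ is $\mathcal F_{(k+1)\eta}$-measurable. Define
\[
D(x,v)=\Big(v,\,-\gamma v-\frac{\gamma^2}4x\Big),\qquad
r_t=\sum_{k:\,(k+1)\eta\le t}e^{(t-(k+1)\eta)D}\alpha_k,\qquad
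\rho=\sup_{t\le K\eta}\|r_t\|_2.
\]
\begin{itemize}
\item[\textup{(a)}] We have $\W(p_K,p^*)\lesssim\epsilon+\Psi(T(\delta^2+\rho^2))$ and $\max_{k\le K}\|z_k\|_2\lesssim1+\sqrt T(\delta+\rho)$.
\item[\textup{(b)}] If $\|\alpha_k\|_2\le s$ for all $k<K$, then $\rho\lesssim s/\eta$. If the $\alpha_k$ are also martingale differences, then $\rho^2\lesssim s^2/\eta$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:shift}. For the sampler \eqref{eq:low}, let $\alpha_k$ be the error made by $Q_W$. By \eqref{eq:round} these errors are martingale differences, and we may take $s^2=\Delta^2d/2$ and $\delta=\sigma+\Delta\sqrt d/2$. Since $T\le T/\eta\le K$,
\[
T(\delta^2+\rho^2)\lesssim T\sigma^2+K\Delta^2,
\]
which proves \eqref{eq:lowbound}. To get \eqref{eq:lowbound2}, use $\Psi(T\sigma^2)\le\sqrt T\,\Psi(\sigma^2)$ and, for $\Delta\le1$, $\Psi(K\Delta^2)\le\sqrt{K\Delta}$.\qed

\subsection{Proof of Theorem~\ref{thm:vc}}

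In the velocity update of \eqref{eq:vc}, realize the Gaussian $\zeta$ of \eqref{eq:qvc} as $\xi_k^v/\sqrt{\nu_v}$. Draw all other variables with fresh randomness. This does not change the law of the sampler. The errors $\alpha_k=z_{k+1}-F(z_k,g_k)-\xi_k$ are martingale differences by \eqref{eq:qvc}. Since $(\sqrt\nu-\sqrt{(\nu-\Delta^2/4)_+})^2\le\Delta^2/4$, their components satisfy
\[
\E|\alpha_k^v|^2\le\Delta^2d/2,\qquad\E|\alpha_k^x|^2\le2d\nu_x+\Delta^2d/4.
\]
Lemma~\ref{lem:shift} thus applies with $s^2\lesssim\Delta^2+\eta^3$. Compared with Appendix~\ref{app:low}, the bound on $T(\delta^2+\rho^2)$ gains only the term $T\eta^2\le\epsilon^4$, and $\Psi(\epsilon^4)=\epsilon$.\qed

\section{Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

We use the standard Lyapunov function of the diffusion \citep{mattingly2002,eberle2019}. Exponential moment bounds of this kind appear in \citet{gao2022} and \citet{zou2019}.

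\begin{proof}
By dissipativity, $U$ increases along rays outside the ball $|x|^2\le b/m_2$, so it has a minimizer $x^*$ in that ball. Normalize $U(x^*)=0$. Smoothness gives $0\le U(x)\le\frac M2|x-x^*|^2\le M|x|^2+Mb/m_2$. Comparing Assumptions~\ref{as:smooth} and~\ref{as:diss} as $|x|\to\infty$ gives $m_2\le M$. Set
\[
\cE(x,v)=uU(x)+\tfrac14|v|^2+\tfrac14|v+\gamma x|^2,\qquad\theta=\frac{m_2}{4(2uM+\gamma^2)}.
\]
These bounds and $|y+y'|^2\le2|y|^2+2|y'|^2$ yield
\begin{equation}\label{eq:energy}
|z|^2\le(4+8\gamma^{-2})\cE,\qquad|\nabla_v\cE|^2\le2\cE,\qquad4\theta\cE\le\frac b2+\frac{m_2}2|x|^2+\frac{|v|^2}{2u}.
\end{equation}
The generator $\cL=v\cdot\nabla_x-(\gamma v+u\nabla U)\cdot\nabla_v+\gamma u\sum_i\partial_{v_i}^2$ therefore satisfies
\[
\cL\cE=\gamma u\Big(d-\frac{|v|^2}{2u}-\frac12\langle x,\nabla U(x)\rangle\Big)\le\gamma u\,(d+b-4\theta\cE).
\]
Write $S=\theta\cE$, $\ell=(d+b)/2$ and $a=2\gamma u\theta$. Then
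\[
\cL e^S=\theta e^S\big(\cL\cE+\gamma u\theta|\nabla_v\cE|^2\big)\le a\,e^S(\ell-S)\le a\,(e^\ell-e^S),
\]
where the last step is convexity of the exponential. Apply It\^o's formula to $e^{at+S}$ along the diffusion, stopped on leaving a large ball. One derivative in $x$ suffices, because the position has $C^1$ paths. Fatou's lemma and $S(0)\le b/8\le\ell$ give
\[
e^{at}\int e^S\,dq_t\le e^{S(0)}+e^\ell(e^{at}-1)\le e^{at+\ell}.
\]
Finally, $|z|^2/R^2\le S/(d+b)$ by \eqref{eq:energy}. Jensen's inequality gives $\int e^{|z|^2/R^2}dq_t\le e^{\ell/(d+b)}=\sqrt e<2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}

Part (b) is a form of the inequality of \citet{bolley2005}. We prove it by the duality method of \citet{bobkov1999}; see also \citet{gozlan2006}.

\begin{proof}
Part (a) is the entropy inequality for $f=|z|^2/R^2$.

For (b) we may assume $h>0$. Let $f=|z|^2/R^2$ where $dp/dq\ge1$, and $f=-|z|^2/R^2$ elsewhere. By (a), $f$ is $p$-integrable. For $0<\lambda\le1$ the exponential series gives $e^{\lambda f}\le1+\lambda f+\lambda^2(e^{|f|}-1)$, so $\log\int e^{\lambda f}dq\le\lambda\int f\,dq+\lambda^2$. The entropy inequality for $\lambda f$, with $\lambda=\min\{1,\sqrt h\}$, then gives
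\[
\frac1{R^2}\int|z|^2\,d|p-q|=\int f\,dp-\int f\,dq\le\frac h\lambda+\lambda\le2\Psi(h)^2.
\]
Couple $p$ and $q$ by leaving their common mass in place and pairing the rest arbitrarily. Since $|z-z'|^2\le2|z|^2+2|z'|^2$, this shows $\W^2(p,q)\le2\int|z|^2\,d|p-q|\le4R^2\Psi(h)^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:shift}}\label{app:shift}

\begin{proof}
(a) During step $k$, let $\widehat Z$ follow the dynamics in \eqref{eq:sde} from $z_k$ with $G_t=g_k$. Both $\widehat Z$ and $r=(r^x,r^v)$ jump by $\alpha_k$ at time $(k+1)\eta$, and $\dot r=Dr$ between jumps. So $Z=\widehat Z-r$ is continuous. Subtracting the two equations shows that it solves \eqref{eq:sde} with
\[
G_t=g_k-\frac{\gamma^2}{4u}\,r_t^x\qquad(k\eta\le t<(k+1)\eta).
\]
Since $X_{k\eta}=x_k-r^x_{k\eta}$, we have $\|G_t-\nabla U(X_{k\eta})\|_2\le\delta+(M+\gamma^2/(4u))\rho$. Now apply Proposition~\ref{prop:main} and use $\|z_k-Z_{k\eta}\|_2\le\rho\le\Psi(T\rho^2)$.

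(b) The matrix $N=D+\frac\gamma2I$ satisfies $N^2=0$. Hence $e^{tD}=e^{-\gamma t/2}(I+tN)$ has operator norm $\lesssim e^{-\gamma t/4}$. Also $\sum_{j\ge0}e^{-\gamma j\eta/4}\le1+4/(\gamma\eta)\lesssim1/\eta$. The first bound follows from the triangle inequality in $L^2$, and the second from orthogonality of martingale differences.
\end{proof}

\subsection{The Sign in the Position Update}\label{app:sign}

Suppose that a plus sign is used before $g$ in the position component of \eqref{eq:step}. This adds to $\alpha_k$ a vector of norm
\[
2u\gamma^{-2}(\gamma\eta+e^{-\gamma\eta}-1)|g_k|\le u\eta^2|g_k|.
\]
All iterates are in $L^2$ by induction, so Lemma~\ref{lem:shift} applies with $\rho<\infty$. Part (a) and $|\nabla U(0)|\le M\sqrt{b/m_2}$ give $\|g_k\|_2\lesssim1+\sqrt T(\delta+\rho)$.

Let $\rho_0$ be the value of $\rho$ produced by the remaining part of $\alpha_k$. It is zero for Theorem~\ref{thm:full}, and it is bounded exactly as before for Theorems~\ref{thm:low} and~\ref{thm:vc}. Since $r$ is linear in $(\alpha_k)$, part (b) gives
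\[
\rho\le\rho_0+C\eta\big(1+\sqrt T(\delta+\rho)\big),\qquad C\lesssim1.
\]
Replace $c$ in \eqref{eq:param} by $\min\{c,1/(2C)\}$. Then $C\eta\sqrt T\le1/2$, so $\rho\le2\rho_0+2C\eta+\delta$. It follows that $T(\delta^2+\rho^2)\lesssim T(\delta^2+\rho_0^2)+\epsilon^4$, and Lemma~\ref{lem:shift}(a) yields the same bounds in all three theorems.\qed

\end{document}
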